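# Learning from positive and unlabeled examples with a margin – The cost of not knowing the class prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In PU (positive-unlabeled) learning, a classifier is trained from positive examples and unlabeled examples only. Mansouri and Ben-David (2025) showed that a learner who does not know the class prior cannot compete with the best concept in a class. Their proof rests on a point whose label is random. We ask what remains of this obstruction when positive and negative instances are separated by a margin.

We determine the minimax excess error, with and without knowledge of the prior, as a function of the two sample sizes and the packing number $N$ of the domain. The rates are tight up to absolute constants over classes of a given size, and up to a logarithmic factor in one term over classes of a given VC dimension. With $m$ examples of each kind, an unknown prior and classes of bounded size, the rate passes through four phases: $1$, $\sqrt N/m$, $N^2/m^3$ and $N^{1/3}/m$. In the last two phases, the optimal excess error is smaller than the best possible error in estimating the prior.

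## 1 Introduction

In many classification tasks only one of the two labels is ever recorded. A registry lists patients with a disease, for instance, but does not list the healthy. PU learning models such tasks by giving the learner a positive sample and an unlabeled sample. The *class prior* $\alpha$ is the probability of the positive label. It matters because the error of a classifier can be estimated from the two samples once $\alpha$ is given.

Mansouri and Ben-David [MB25] studied PU learning when $\alpha$ is not given. In the realizable case it is not needed. In the agnostic case they showed that a learner can come within a factor $\max(\alpha,1-\alpha)/\min(\alpha,1-\alpha)$ of the best concept, and they proved a matching lower bound. The hard distributions consist of a single point with a random label. Elsewhere in that paper, to handle covariate shift, they assume that labels are deterministic and have a margin. This assumption excludes their hard distributions, which suggests the following question.

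> If the labels have a margin, but the concept class may be misspecified, how much does it cost not to know the class prior?

**The setup.** The learner receives $a$ unlabeled examples and $b$ positive examples selected completely at random (SCAR). Oppositely labeled instances are at distance at least $\gamma$, and $N$ is the packing number of the domain at scale $\gamma$. For the cube $[0,1]^k$ we have $\gamma^{-k}\le N\le(1+\sqrt k/\gamma)^k$. A finite domain with deterministic labels is the special case $N=|\mathcal X|$. Throughout,
$$
m:=\min(a,b),\qquad \rho:=N/b,
$$
$$
\Phi(x):=\min\{\sqrt x,\ \rho^{1/3}x^{2/3}\},\qquad \Psi(x):=\min\{\sqrt{\rho x},\ \rho^2x\}.
$$
Predicting 1 only near the positive examples has error $O(\rho)$, so the main interest is in samples much smaller than $N$.

**Our Contributions.**

1. We determine the minimax excess error for all $a$ and $b$, on every metric space with a sufficiently large finite packing number.
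2. We show that ignorance of the prior costs exactly one additional term, $\Psi(1/m)$.
3. We show that estimating the prior and then minimizing the estimated risk is suboptimal by a power of $N$, as is every other proper learner.

Table 1: Minimax rates up to absolute constants (Corollary 7). The learning rates are worst-case over classes of at most $2^d$ concepts. For classes of VC dimension $d$, the first two upper bounds hold with $d\ln(e+m/d)$ in place of $d$. The last two rows assume that $\rho$ exceeds an absolute constant.

| Task | Rate |
|---|---|
| Learning, $\alpha$ known | $\min\{1,\ \rho,\ \Phi(d/m)\}$ |
| Learning, $\alpha$ unknown | $\min\{1,\ \rho,\ \Phi(d/m)+\Psi(1/m)\}$ |
| Proper learning, $\alpha$ unknown | $\min\{1,\sqrt{(\rho+d)/m}\}$ |
| Estimating $\alpha$ | $\min\{1,\sqrt{\rho/m}\}$ |

For $a=b=m$ and constant $d$, the second row reads
$$
\begin{cases}
1 & m\le N^{1/2},\\
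\sqrt N/m & N^{1/2}\le m\le N^{3/4},\\
N^2/m^3 & N^{3/4}\le m\le N^{5/6},\\
N^{1/3}/m & N^{5/6}\le m.
\end{cases}
$$
This has three consequences.

- *The margin removes the obstruction at $\sqrt N$ positive examples.* Below this number, no amount of unlabeled data gives small excess error. In the covariate shift result of [MB25], by contrast, the cost that is exponential in the dimension can be paid entirely in unlabeled examples.
- *There is a cubic phase.* Between $N^{3/4}$ and $N^{5/6}$ the excess error falls as $m^{-3}$, while the error in estimating the prior falls only as $m^{-1}$.
- *Knowing the prior stops helping at $N^{5/6}$ examples.* From there on, the first two rows agree.

**Related works.** Realizable PU learning does not require the prior [LLYL02]. With a known prior, agnostic PU learning has excess error of order $\sqrt{d/m}$ [dPNS15, MB25]. Recent work treats imperfect unlabeled data [LMZ25], label queries [MZB26] and proper learning from positive examples alone [BMMZ26].

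The prior is identifiable when the two classes have disjoint supports [EN08], but identifiability alone gives no rate [BLS10]. Rates are known when a purely positive *anchor set* can be found in a family of bounded complexity [Sco15]. Our estimator is the usual ratio on an anchor set. We build that set from part of the positive sample, as in capture–recapture estimation.

For fully supervised learning, Ben-David and Urner [BU14] observed that deterministic labels allow an improper learner to gain by memorization. Bousquet and Zhivotovskiy [BZ21] obtained fast rates by taking two nearly optimal concepts and treating their disagreement region separately. Our algorithm uses their device. Their bound is linear in the combinatorial diameter of the class, which can be $N$. Our lower bounds hide a random labeling in a large finite set, as in [BU12, BU14]. To our knowledge the rates in Table 1 are new. They come from weighing the gain from memorization against the uncertainty in the prior.

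All proofs are in the appendix.

## 2 Setting

Let $\mathcal X$ be a separable metric space and let $\gamma>0$. Two points are *close* if their distance is less than $\gamma$. A set is *separated* if no two distinct points in it are close. The packing number $N$ is the largest size of a separated set, and we assume it is finite. For a sample $S$, let $S^\gamma$ be the set of points close to some point of $S$.

For a distribution $\mathcal D$ over $\mathcal X\times\{0,1\}$, let $\mathcal D_{\mathcal X}$ be its marginal and let $\alpha>0$ be the probability of label 1. Let $\mathcal D_+$ and $\mathcal D_-$ be the conditional distributions given the label.

**Definition 1 (margin).** $\mathcal D$ has *margin $\gamma$* if independent draws from $\mathcal D_+$ and $\mathcal D_-$ are almost surely not close. The condition is vacuous if $\alpha=1$.

This holds whenever the labeling function is a $\gamma$-margin classifier in the sense of [MB25]. It also holds for every deterministic labeling of a separated set. Nothing is assumed about the margins or the errors of the concepts.

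We identify classifiers with subsets of $\mathcal X$. The *excess error* of $h$ with respect to a class $\mathcal C$ is
$$
\operatorname{ex}(h):=\operatorname{err}_{\mathcal D}(h)-\inf_{c\in\mathcal C}\operatorname{err}_{\mathcal D}(c).
$$
A learner, possibly randomized, maps independent samples $S^P\sim\mathcal D_+^b$ and $S^U\sim\mathcal D_{\mathcal X}^a$, with $a,b\ge1$, to a classifier. It is *proper* if its output always lies in $\mathcal C$.

**Definition 2 (minimax excess error).** The minimax excess error of $\mathcal C$ is the infimum of the $\varepsilon\ge0$ for which some learner satisfies $\Pr[\operatorname{ex}(h)>\varepsilon]\le1/10$ for every $\mathcal D$ with margin $\gamma$. The variants for learners that are given $\alpha$, for proper learners, and for the error $|\hat\alpha-\alpha|$ of an estimator are defined in the same way.

**Notations:** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $M_0$ is a sufficiently large absolute constant. The growth function of $\mathcal C$ is $\Gamma_{\mathcal C}$. We make the usual measurability assumptions. The *signed mass* of a set $F$ is
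$$
\sigma(F):=\mathcal D(F\times\{1\})-\mathcal D(F\times\{0\})=2\alpha\mathcal D_+(F)-\mathcal D_{\mathcal X}(F).
$$
Since $\operatorname{err}_{\mathcal D}(h)=\alpha-\sigma(h)$, we have $\operatorname{ex}(h)=\sup_{c\in\mathcal C}\sigma(c)-\sigma(h)$.

## 3 Analysis of Agnostic PU Learning with a Margin – Lower Bounds

We begin with the error that remains when the prior is known.

**Theorem 1.** Let $d\ge1$ and $N\ge M_0d$. There is a class of $2^d$ concepts with the following property. For all $a,b$ and every learner, there is a distribution with margin $\gamma$ and $\alpha=1/2$ under which, with probability at least $1/6$,
$$
\operatorname{ex}(h)\gtrsim\min\{1,\rho,\Phi(d/m)\}.
$$

The next theorem gives the cost of not knowing the prior. Two concepts are enough.

**Theorem 2.** Let $\rho\ge M_0$. Suppose $\mathcal C$ contains concepts $c,c'$ such that some separated set has at least $N/3$ points in each of $c\cap c'$ and $c'\setminus c$. Then for every learner there is a distribution with margin $\gamma$ under which, with probability at least $1/6$,
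$$
\operatorname{ex}(h)\gtrsim\min\{1,\Psi(1/m)\}.
$$

The hypothesis holds for thresholds on $[0,1]$ and for halfspaces on $[0,1]^k$. To see this, sort a largest separated set along a generic direction and cut it in the middle.

In the proof, a region of mass $\tau$ inside $c'\setminus c$ is almost evenly split between the labels. We multiply the positive mass of every region by $1+\Delta$ or by $1-\Delta$, which decides whether $c'$ or $c$ is better. Only repeated points reveal the sign, so it stays hidden for $\Delta\lesssim\sqrt{\rho/m}$. A wrong guess costs $\tau\Delta$, and memorizing the observed points earns about $\tau^2/\rho$. Taking $\tau$ proportional to $\Delta\rho$ gives $\rho^2/m$.

The remaining mass must be placed with care. A positive atom would reveal the prior, and positive points outside both concepts would reward memorization. We place it in $c\cap c'$, on a region that is mostly but not entirely positive.

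Proper learners cannot memorize, and for them we may take $\tau$ constant.

**Theorem 3.** Let $d\ge 1$, $N\ge M_0d$ and $\rho\ge M_0$. The minimax error of estimating $\alpha$ is $\gtrsim\min\{1,\sqrt{\rho/m}\}$. Moreover, some class of at most $2^d$ concepts has proper minimax excess error $\gtrsim\min\{1,\sqrt{(\rho+d)/m}\}$.

## 4 Analysis of Agnostic PU Learning with a Margin – Upper Bounds

If $S$ is drawn from $\mathcal D_+$, then $\mathcal D_-(S^\gamma)=0$ almost surely, by Fubini's theorem. So $S^\gamma$ is a purely positive region. The following lemma says how large it is.

**Lemma 4.** Let $Q$ be a distribution over $\mathcal X$ and let $S\sim Q^b$.

1. $\mathbb E\,Q(\mathcal X\setminus S^\gamma)\le\rho$.
2. If $E$ is a fixed set with $Q(E)=t$, then with probability at least $1-e^{-bt/32}$,
$$Q(E\cap S^\gamma)\ge\tfrac1{32}\min\{t,\ t^2/\rho\}.$$

In Lemma 5 and Theorem 6, the learner has four independent samples: positive samples $S_0,S_1$ of size $b$, a positive sample of size $m$, and an unlabeled sample of size $m$. This uses at most $3b$ positive examples, which affects only constants. Let $\hat{\mathcal D}_+$ and $\hat{\mathcal D}_{\mathcal X}$ be the empirical distributions of the last two samples. For $\delta\in(0,1)$, put
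$$
L:=\ln\frac e\delta,\qquad \bar\rho:=\max(1,\rho),\qquad \xi:=\frac{\bar\rho L}m,\qquad \eta:=\frac{\ln\Gamma_{\mathcal C}(2m)+L}m .
$$

**Lemma 5.** Let $\hat\alpha:=\min\{1,\hat{\mathcal D}_{\mathcal X}(S_0^\gamma)/\hat{\mathcal D}_+(S_0^\gamma)\}$, with $\hat\alpha:=1$ if the denominator vanishes. If $\mathcal D$ has margin $\gamma$, then with probability at least $1-\delta/4$,
$$|\hat\alpha-\alpha|\lesssim\sqrt{\alpha\xi}+\xi .$$

Define an estimate of the signed mass, and a confidence width for it, by
$$
\hat\sigma(F):=2\hat\alpha\hat{\mathcal D}_+(F)-\hat{\mathcal D}_{\mathcal X}(F),\qquad
\hat\omega(F):=\sqrt{\hat\alpha\xi}\,\hat{\mathcal D}_+(F)+\sqrt{\eta\hat{\mathcal D}_{\mathcal X}(F)}+\xi+\eta .
$$

**Algorithm 1** ($M$ is a sufficiently large absolute constant).

1. Choose $c_1\in\mathcal C$ maximizing $\hat\sigma$.
2. Call $c\in\mathcal C$ *plausible* if $\hat\sigma(c_1)-\hat\sigma(c)\le M\hat\omega(c_1\triangle c)$. Choose a plausible $c_2$ maximizing $\hat\omega(c_1\triangle c_2)$.
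3. Let $E:=c_1\triangle c_2$ and $W:=S_1^\gamma$.
4. If $\hat\sigma(E\setminus W)\ge0$, return $c_1\cup c_2$. Otherwise return $(c_1\cap c_2)\cup(E\cap W)$.

Both maxima exist, since the empirical quantities take finitely many values and $c_1$ is plausible.

If $E$ has $\mathcal D_+$-mass $t$, the error in the prior costs an amount linear in $t$. Step 4 gains an amount quadratic in $t$, by Lemma 4. So a large disagreement region pays for itself, and a small one costs little.

**Theorem 6.** For every class $\mathcal C$ and every $\mathcal D$ with margin $\gamma$, with probability at least $1-\delta$, the output $h$ of Algorithm 1 satisfies
$$
\operatorname{ex}(h)\lesssim\Psi(L/m)+\Phi(\eta)+\eta .
$$
If $\alpha$ is known, running the algorithm with $\hat\alpha=\alpha$ and $\xi=0$ removes the first term.

Combining the upper and lower bounds gives the main result.

**Corollary 7.** Let $d\ge1$ and $N\ge M_0d$. For all $a,b\ge1$, the supremum of the minimax excess error over classes of at most $2^d$ concepts is
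$$
\asymp\min\{1,\rho,\Phi(d/m)\}\quad\text{if }\alpha\text{ is known},
$$
$$
\asymp\min\{1,\rho,\Phi(d/m)+\Psi(1/m)\}\quad\text{if }\alpha\text{ is unknown}.
$$
Over classes of VC dimension at most $d$, the same lower bounds hold, and the upper bounds hold with $d\ln(e+m/d)$ in place of $d$.

If also $\rho\ge M_0$, then the rate for proper learners with unknown $\alpha$ is $\asymp\min\{1,\sqrt{(\rho+d)/m}\}$ over either family of classes. The rate for estimating $\alpha$ is then $\asymp\min\{1,\sqrt{\rho/m}\}$.

**Remark 8.** Equivalently, with equal sample sizes and an unknown prior, the worst-case sample complexity over classes of at most $2^d$ concepts is, for $\varepsilon$ below an absolute constant,
$$
\asymp\ \min\Big\{\frac{d}{\varepsilon^2},\frac{(Nd^2)^{1/3}}{\varepsilon}\Big\}+\min\Big\{\frac{\sqrt N}{\varepsilon},\frac{N^{2/3}}{\varepsilon^{1/3}}\Big\}.
$$
Knowing the prior removes the second summand.

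## 5 Conclusion

Under a margin, agnostic PU learning is possible without the class prior, and the cost of not knowing it is the term $\min\{\sqrt{N/(bm)},\,N^2/(b^2m)\}$. Attaining this cost requires an improper learner. Our lower bounds are for constant confidence, and we have not determined whether the logarithm in the $\Phi$ term is needed for VC classes.

## A Useful Theorems

We use the inequalities of Chernoff, Bernstein and Pinsker, the chain rule and convexity of the KL divergence, and the bound $\mathrm{KL}\le\chi^2$. We also use the following standard result.

**Lemma 9** ([BBL05, Theorem 5.1]; [SB14, Theorem 6.8]). Let $\mathcal F$ be a family of sets, and let $\hat Q$ be the empirical distribution of $m$ independent draws from $Q$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $F\in\mathcal F$.

1. $|\hat Q(F)-Q(F)|\lesssim\sqrt{\eta'Q(F)}+\eta'$, where $\eta'=(\ln\Gamma_{\mathcal F}(2m)+\ln(e/\delta))/m$.
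2. $|\hat Q(F)-Q(F)|\lesssim\sqrt{(\operatorname{VCD}(\mathcal F)+\ln(e/\delta))/m}$.

## B Missing Proofs from Section 3

### B.1 Random block distributions

All hard distributions have deterministic labels on a separated set, so they have margin $\gamma$. We choose $\mathcal D$ at random and bound the probability that the learner fails. By averaging, the same bound holds for some fixed $\mathcal D$.

The separated set contains disjoint *blocks* of $n$ points each. We draw a uniform vector $\theta$ of signs, which determines a triple $(\ell,p,q)$ for each block. Independently in each block, a uniformly random set of $\ell$ points is positive, with mass $p$ each. The other points of the block are negative, with mass $q$ each. Points outside the blocks have fixed labels and masses.

Each construction has two versions.

- If $a\ge b$, then $\mathcal D_{\mathcal X}$ is a fixed distribution. We regard $S^U$ as internal randomness of the learner and put $S:=S^P$.
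- If $a<b$, we put $S:=(S^P,S^U)$.

In both versions $S$ consists of at most $2b$ draws. A point is *seen* if it occurs in $S$. Given $\theta$, the likelihood of $S$ depends only on the labels of the seen points. This gives the following property.

$(\ast)$ Given $\theta$, $S$ and the labels of the seen points, the unseen positive points of each block form a uniformly random subset, of determined size, of its unseen points. These subsets are independent across blocks.

Let $0<\tau\le1/2$ and $0<\Delta\le10^{-3}$. We call $G_1,\dots,G_J$ *decision blocks* if:

- $Jn\ge N/4$, and their points have mass at most $2u$, where $u:=\tau/(Jn)$;
- each draw of $S$ falls in $\bigcup_jG_j$ with probability at most $\tau$;
- $\sigma(G_j)=z_j\tau\Delta/J$, where $z_j$ is a uniform sign determined by $\theta$.

Let $T$ be the maximum over $j$ of the total variation distance between the laws of $S$ given $z_j=1$ and given $z_j=-1$.

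**Lemma 10.** Suppose $T\le1/10$, and let $\kappa:=10^{-5}$.

1. Let $\varphi_1,\dots,\varphi_J\in[0,1]$ be functions of $S$ and of independent randomness. With probability at least $4/15$,
$$X:=\sum_j\big(\max\{\sigma(G_j),0\}-\varphi_j\sigma(G_j)\big)\ge\tau\Delta/4 .$$
2. If $\tau\le\kappa\Delta\rho$ and $\Delta^2N\ge1/\kappa$, then with probability at least $13/60$ the output $h$ of any learner satisfies
$$\sum_j\big(\max\{\sigma(G_j),0\}-\sigma(h\cap G_j)\big)\ge\tau\Delta/8 .$$

*Proof.* (1) We have $X=\frac{\tau\Delta}J\sum_j|\varphi_j-\mathbf 1\{z_j=1\}|\in[0,\tau\Delta]$. Each absolute value has expectation at least $(1-T)/2\ge0.45$. Hence $\Pr[X\ge\tau\Delta/4]\ge(0.45-0.25)/0.75=4/15$.

(2) Let $U_j$ be the set of unseen points of $G_j$. Let $\varphi_j:=|h\cap U_j|/|U_j|$, or $0$ if $U_j$ is empty. Then
$$
\sigma(h\cap G_j)=\varphi_j\sigma(G_j)+R_j+Y_j,
$$
where
$$
R_j:=\sum_{x\in G_j\setminus U_j}(\mathbf 1\{x\in h\}-\varphi_j)\sigma(\{x\}),\qquad Y_j:=\sigma(h\cap U_j)-\varphi_j\sigma(U_j).
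$$
The expected number of seen points in decision blocks is at most $2b\tau$. Therefore
$$\mathbb E\sum_j|R_j|\le4ub\tau\le16\tau^2/\rho\le16\kappa\tau\Delta .$$
By Markov's inequality, $\sum_jR_j>\tau\Delta/16$ with probability at most $256\kappa$.

Now condition as in $(\ast)$, and also on the learner's randomness. The $Y_j$ are independent, and each is $p+q\le4u$ times a centered hypergeometric variable of variance at most $n/4$. So $\sum_jY_j$ has mean zero and variance at most $4u^2nJ\le16\tau^2/N$. By Chebyshev's inequality, it exceeds $\tau\Delta/16$ with probability at most $4096\kappa$.

Since $4352\kappa<1/20$, the claim follows from part (1). ∎

Below, $\kappa'\le10^{-3}$ is a small absolute constant. The constant $M_0$ is chosen after $\kappa'$.

### B.2 Proof of Theorem 1

*Construction.* Let $n:=2\lfloor(N-2)/(4d)\rfloor$. Take $J=2d$ blocks $G_{i,z}$, for $i\in[d]$ and $z\in\{\pm1\}$, and two further points $x_+,x_-$. The point $x_+$ is positive, $x_-$ is negative, and each has mass $(1-\tau)/2$. The class consists of the concepts
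$$c_\theta:=\{x_+\}\cup\bigcup_iG_{i,\theta_i},\qquad\theta\in\{\pm1\}^d .$$
Assume that $\Delta n/2$ is an integer. The block $G_{i,z}$ has the following parameters.

| | $\ell$ | $p$ | $q$ |
|---|---|---|---|
| $a\ge b$ | $(1+z\theta_i\Delta)n/2$ | $u$ | $u$ |
| $a<b$ | $n/2$ | $u$ | $(1-2z\theta_i\Delta)u$ |

Each pair $G_{i,1}\cup G_{i,-1}$ has positive mass $nu$ and negative mass $nu$. Thus $\alpha=1/2$, and the pair has probability $\tau/d$ under both $\mathcal D_+$ and $\mathcal D_{\mathcal X}$. Also $\sigma(G_{i,z})=z\theta_i\tau\Delta/J$, so these are decision blocks.

*Indistinguishability.* We claim that
$$
T\lesssim\sqrt{\Delta^2\tau m/d}+\tau/\rho. \tag{1}
$$
By convexity, it suffices to compare two values of $\theta$ that differ in a single coordinate $i$.

Suppose $a<b$, and fix the positions of the positive points. The two positive distributions coincide. The two marginals differ only on the $i$th pair, where their ratio is $1+O(\Delta)$. So the KL divergence of the samples is $O(a\Delta^2\tau/d)$. By convexity this remains true after averaging over positions, and Pinsker's inequality gives (1).

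Suppose $a\ge b$. Reveal the positive examples one at a time, and stop as soon as more than $n/4$ of them have fallen in the $i$th pair. By Markov's inequality, this happens with probability at most $4b\tau/(dn)\lesssim\tau/\rho$.

Consider the conditional law of the next draw before stopping. It gives probability $2u$ to each seen block point. In a block with $s$ seen points, it spreads probability $2u(\ell-s)$ uniformly over the unseen points. The two conditional laws therefore agree outside the $i$th pair. On that pair their ratio is $1+O(\Delta)$, because $s\le n/4$. By the chain rule, the stopped samples have KL divergence $O(b\Delta^2\tau/d)$. Applying Pinsker's inequality and adding the probability of stopping gives (1).

*Parameters.* Let
$$
\Delta_0:=\min\Big\{1,\ \max\big\{\sqrt{d/m},\ (d/(\rho m))^{1/3}\big\}\Big\}.
$$
Since $\rho m\le N$, we have $\Delta_0\ge(d/N)^{1/3}$. Hence $\Delta_0n\gtrsim(N/d)^{2/3}$ and $\Delta_0^2N\ge N^{1/3}$. For large $M_0$ we can therefore choose $\Delta\in[\kappa'\Delta_0/2,\kappa'\Delta_0]$ such that $\Delta n/2$ is an integer and $\Delta^2N\ge1/\kappa$. Put $\tau:=\min\{1/2,\kappa\Delta\rho\}$.

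By the definition of $\Delta_0$, either $\Delta_0^2\le d/m$ or $\Delta_0^3\rho\le d/m$. In both cases $\Delta^2\tau\le\kappa'^2d/m$. Also $\tau/\rho\le\kappa'$. So (1) gives $T\le1/10$ for small $\kappa'$.

The concept $c_\theta$ is correct on $x_+$ and $x_-$, and it contains exactly the blocks of positive signed mass. By Lemma 10, with probability at least $13/60$,
$$
\operatorname{ex}(h)\ge\tau\Delta/8\gtrsim\min\{\Delta_0,\Delta_0^2\rho\}\ge\min\{1,\rho,\Phi(d/m)\}. \qquad ∎
$$

### B.3 Proof of Theorem 2

*Construction.* Let $n:=64\lfloor N/192\rfloor$. In the given separated set, take blocks $G\subseteq c'\setminus c$ and $K\subseteq c\cap c'$. Since $N\ge\rho\ge M_0$, we have $n\ge N/4$ and $b\le n/100$.

Let $\theta\in\{\pm1\}$, $u:=\tau/n$ and $v:=(1-\tau)/n$. Assume that $\Delta n/64$ is an integer. The parameters are as follows.

| | block | $\ell$ | $p$ | $q$ |
|---|---|---|---|---|
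| $a\ge b$ | $G$ | $\frac12(1+\theta\Delta)n$ | $u$ | $u$ |
| $a\ge b$ | $K$ | $\frac{63}{64}(1+\theta\Delta)n$ | $v$ | $v$ |
| $a<b$ | $G$ | $\frac12n$ | $(1+\theta\Delta)u$ | $(1-\theta\Delta)u$ |
| $a<b$ | $K$ | $\frac{63}{64}n$ | $\frac{1+\theta\Delta}{1-\Delta}v$ | $64v-63p$ |

Both versions have the following properties.

- $\mathcal D_{\mathcal X}(G)=\tau$, $\mathcal D_{\mathcal X}(K)=1-\tau$ and $\sigma(G)=\theta\tau\Delta$.
- The positive mass of each block is proportional to $1+\theta\Delta$. Hence $\alpha=(1+\theta\Delta)\alpha_0$ for a fixed $\alpha_0\ge1/2$, and $\mathcal D_+(G)=\tau/(2\alpha_0)\le\tau$ does not depend on $\theta$.
- In $K$ we have $p\ge q\ge v/2$, and at most $n/60$ points are negative.

In particular, $G$ is a decision block with $J=1$.

*Indistinguishability.* We claim that
$$
T\lesssim\sqrt{\Delta^2m/\rho}. \tag{2}
$$
If $a\ge b$, reveal the $m=b$ positive examples one at a time. If $a<b$, the law of $S^P$ does not depend on $\theta$. In that case reveal $S^P$ first, and then the $m=a$ unlabeled examples one at a time.

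At any of these $m$ steps, let $Q_\theta$ be the conditional law of the next draw. Fix a block. Its total probability $\beta$ under $Q_\theta$ does not depend on $\theta$. By symmetry, $Q_\theta$ is constant on its unseen points. For a seen point $x$, we have $Q_\theta(x)=\beta/\ell$ if $a\ge b$, and $Q_\theta(x)$ lies between $p$ and $q$ if $a<b$. In both cases,
$$
Q_\theta(x)\le3\beta/n,\qquad Q_1(x)/Q_{-1}(x)=1+O(\Delta).
$$
The seen points thus have total probability at most $6\beta b/n\le\beta/2$. They contribute $O(\Delta^2\beta b/n)$ to $\chi^2(Q_1\|Q_{-1})$.

The total probabilities of the unseen points under $Q_1$ and $Q_{-1}$ differ by $O(\Delta\beta b/n)$, and both are at least $\beta/2$. So the unseen points also contribute $O(\Delta^2\beta b/n)$. Summing over the two blocks and the $m$ steps bounds the KL divergence by $O(\Delta^2mb/n)$. Pinsker's inequality gives (2).

*The learner rarely gains on $K$.* We show that, given $\theta$ and $S$, every $x\in K$ is negative with probability at most $1/40$. Fix also the labels of the seen points other than $x$. Given $\theta$ and these labels alone, $x$ is negative with probability at most $(n/60)/(n-2b)\le1/40$. The likelihood of $S$ can only lower this probability. Indeed, an occurrence of $x$ in $S^P$ forces it to be positive. When $a<b$, each occurrence in $S^U$ multiplies its odds of being positive by $p/q\ge1$.

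By Markov's inequality, with probability at least $19/20$ at most half of the points of $K\setminus h$ are negative. Since $p\ge q$, this implies $\sigma(h\cap K)\le\sigma(K)$. Comparing $h$ with the better of $c$ and $c'$, we get on this event
$$
\operatorname{ex}(h)\ge\max\{\sigma(G),0\}-\sigma(h\cap G). \tag{3}
$$

*Parameters.* Let $\Delta_0:=\min\{1,\sqrt{\rho/m}\}$. Then $\Delta_0^2N\ge\min\{N,\rho^2\}\ge M_0$. So we can choose $\Delta\in[\kappa'\Delta_0/2,\kappa'\Delta_0]$ such that $\Delta n/64$ is an integer and $\Delta^2N\ge1/\kappa$. By (2), $T\le1/10$. Put $\tau:=\min\{1/2,\kappa\Delta\rho\}$.

By Lemma 10 and (3), with probability at least $13/60-1/20=1/6$,
$$
\operatorname{ex}(h)\ge\tau\Delta/8\gtrsim\min\{\Delta_0,\Delta_0^2\rho\}=\min\{1,\Psi(1/m)\}. \qquad ∎
$$

### B.4 Proof of Theorem 3

Use the construction of B.3 on any two disjoint blocks of a largest separated set, with the same $\Delta$ and with $\tau=1/2$. By (2), any guess of $\theta$ is wrong with probability at least $0.45$. The two values of $\alpha$ differ by $2\Delta\alpha_0\ge\Delta$, which gives the bound for estimation. For the class $\{K,K\cup G\}$, the wrong concept has excess error $\Delta/2$. This gives the lower bound $\min\{1,\sqrt{\rho/m}\}$ for proper learners.

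Next use the construction of B.2 with $\tau=1/2$ and $\Delta_0:=\min\{1,\sqrt{d/m}\}$. Since $m\le N$, we have $\Delta_0n\gtrsim\sqrt{N/d}$. So we can choose $\Delta\in[\kappa'\Delta_0/2,\kappa'\Delta_0]$ with $\Delta n/2$ an integer. By (1) and $\rho\ge M_0$, we have $T\le1/10$.

The excess error of a proper learner equals the quantity $X$ of Lemma 10 with $\varphi_j=\mathbf 1\{G_j\subseteq h\}$. It is therefore at least $\Delta/8$ with probability at least $4/15$. Taking the harder of the two classes completes the proof. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 4

(1) Among $b+1$ independent draws from $Q$, those close to none of the others form a separated set. There are thus at most $N$ of them. By exchangeability, the last draw is one of them with probability at most $N/(b+1)\le\rho$.

(2) Assume $t>0$ and reveal the draws one at a time. Before a draw, let $R$ be the part of $E$ that is close to no earlier draw, and let
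$$F:=\{x\in R:\ Q(R\cap\{x\}^\gamma)<t/(4N)\}.$$
A maximal separated subset of $F$ has at most $N$ points, and their neighborhoods cover $F$. Hence $Q(F)\le t/4$.

Call the draw *successful* if $Q(R)\le t/2$ or if the draw falls in $R\setminus F$. Given the past, it is successful with probability at least $t/4$. The number of successes therefore stochastically dominates $\mathrm{Bin}(b,t/4)$. By Chernoff's bound, it is at least $bt/8$ with probability at least $1-e^{-bt/32}$.

If $Q(R)\le t/2$ at some time, then $Q(E\cap S^\gamma)\ge t/2$. Otherwise every success covers new mass at least $t/(4N)$, and $Q(E\cap S^\gamma)\ge t^2/(32\rho)$. ∎

### C.2 Proof of Lemma 5

We may assume that $\xi$ is below a small absolute constant, since otherwise the claim is trivial. Then $b\ge m\ge32\ln(8/\delta)$. Lemma 4 with $E=\mathcal X$ shows that $w_0:=\mathcal D_+(S_0^\gamma)\ge1/(32\bar\rho)$ with probability at least $1-\delta/8$. By the margin, $\mathcal D_{\mathcal X}(S_0^\gamma)=\alpha w_0$ almost surely.

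Condition on such an $S_0$. Put $A:=\hat{\mathcal D}_{\mathcal X}(S_0^\gamma)/w_0$ and $B:=\hat{\mathcal D}_+(S_0^\gamma)/w_0$. Since $L/(mw_0)\le32\xi$, Bernstein's inequality gives, with probability at least $1-\delta/8$,
$$
|A-\alpha|\lesssim\sqrt{\alpha\xi}+\xi,\qquad|B-1|\lesssim\sqrt\xi .
$$
In particular $B\ge1/2$. Therefore
$$|A/B-\alpha|\le2|A-\alpha|+2\alpha|B-1|\lesssim\sqrt{\alpha\xi}+\xi .$$
Truncation at 1 cannot increase the error. ∎

### C.3 Proof of Theorem 6

We may assume $\xi,\eta\le1$, since otherwise the claimed bound is at least 1. Define
$$
\omega(F):=\sqrt{\alpha\xi}\,\mathcal D_+(F)+\sqrt{\eta\mathcal D_{\mathcal X}(F)}+\xi+\eta .
$$
This function is monotone in $F$. Below, $C_1$ and $C_2$ are absolute constants.

*Step 1: the good event.* Given $S_1$, let $\mathcal F$ consist of the sets $c\setminus c'$, $c\triangle c'$ and $(c\triangle c')\setminus W$, for $c,c'\in\mathcal C$. Its growth function is at most $3\Gamma_{\mathcal C}^2$. By Lemmas 5 and 9, with probability at least $1-3\delta/4$,
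$$
|\hat\alpha-\alpha|\lesssim\sqrt{\alpha\xi}+\xi,\qquad|\hat Q(F)-Q(F)|\lesssim\sqrt{\eta Q(F)}+\eta \tag{4}
$$
for all $F\in\mathcal F$ and both $Q\in\{\mathcal D_+,\mathcal D_{\mathcal X}\}$.

Put $t:=\mathcal D_+(E)$ and $w:=\sigma(E\cap W)$. By the margin, $w=\alpha\mathcal D_+(E\cap W)\ge0$ almost surely. The set $E$ is computed without $S_1$. So by Lemma 4, with probability at least $1-\delta/4$,
$$
t\le\frac{32\ln(4/\delta)}b\qquad\text{or}\qquad w\ge\frac\alpha{32}\min\{t,t^2/\rho\}. \tag{5}
$$
Assume (4) and (5) from now on.

By (4), $\hat\alpha+\xi\asymp\alpha+\xi$ and $\hat Q(F)+\eta\asymp Q(F)+\eta$. Because $\xi,\eta\le1$, replacing $\alpha$ by $\alpha+\xi$ and each $Q(F)$ by $Q(F)+\eta$ changes $\omega(F)$ by at most a constant factor. The same is true of $\hat\omega$. Hence $\hat\omega\asymp\omega$ on $\mathcal F$.

Using (4) and $\alpha\mathcal D_+(F)\le\mathcal D_{\mathcal X}(F)$, we also get, for $F\in\mathcal F$,
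$$
\begin{aligned}
|\hat\sigma(F)-\sigma(F)|&\le2|\hat\alpha-\alpha|\,\hat{\mathcal D}_+(F)+2\alpha|\hat{\mathcal D}_+(F)-\mathcal D_+(F)|+|\hat{\mathcal D}_{\mathcal X}(F)-\mathcal D_{\mathcal X}(F)|\\
&\lesssim\omega(F).
\end{aligned} \tag{6}
$$
Applying (6) to $c\setminus c'$ and $c'\setminus c$ gives, for all $c,c'\in\mathcal C$,
$$
\big|(\hat\sigma(c)-\hat\sigma(c'))-(\sigma(c)-\sigma(c'))\big|\lesssim\omega(c\triangle c'). \tag{7}
$$
The constants so far do not depend on $M$.

*Step 2: both concepts are nearly optimal.* Let $c\in\mathcal C$ satisfy $\sigma(c)\ge\sigma(c_1)$. By (7), $\hat\sigma(c_1)-\hat\sigma(c)\lesssim\hat\omega(c_1\triangle c)$. So $c$ is plausible if $M$ is large enough. Using $\hat\sigma(c)\le\hat\sigma(c_1)$, inequality (7) and the choice of $c_2$,
$$
\sigma(c)-\sigma(c_1)\lesssim\hat\omega(c_1\triangle c)\le\hat\omega(E)\lesssim\omega(E).
$$
Thus $\operatorname{ex}(c_1)\lesssim\omega(E)$. Since $c_2$ is plausible, (7) also gives $\sigma(c_1)-\sigma(c_2)\lesssim\omega(E)$. Hence $\operatorname{ex}(c_2)\lesssim\omega(E)$.

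*Step 3: the gain on $E$.* The average of $\sigma(c_1)$ and $\sigma(c_2)$ is $\sigma(c_1\cap c_2)+\sigma(E)/2$. The signed masses of the two possible outputs exceed this average by $\sigma(E)/2$ and by $w-\sigma(E)/2$, respectively. The larger of these two numbers is at least $w/2$. Since $w\ge0$, it is also at least $|\sigma(E)|/2$.

The two signed masses differ by $\sigma(E\setminus W)$. If the algorithm returns the worse output, it has misjudged the sign of this number. By (6), it then loses $O(\omega(E))$. Together with Step 2, this gives
$$
\operatorname{ex}(h)\le C_1\omega(E)-\tfrac14\big(w+|\sigma(E)|\big).
$$
Now $\mathcal D_{\mathcal X}(E)=2\alpha t-\sigma(E)\le2\alpha t+|\sigma(E)|$. Also $C_1\sqrt{\eta|\sigma(E)|}-|\sigma(E)|/4\le C_1^2\eta$. Therefore
$$
\operatorname{ex}(h)\le\Big(C_2\sqrt{\alpha\xi}\,t-\frac w8\Big)+\Big(C_2\sqrt{\eta\alpha t}-\frac w8\Big)+C_2(\xi+\eta). \tag{8}
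$$

*Step 4: balancing.* Under the first alternative in (5), we have $t\lesssim\eta$, and (8) is $O(\xi+\eta)$. Assume the second alternative.

The first bracket of (8) is at most $C_2\sqrt\xi$. Since $w\ge\alpha t^2/(32\bar\rho)$, substituting $x=\sqrt\alpha\,t$ shows that it is also at most
$$
\sup_{x\ge0}\Big(C_2\sqrt\xi\,x-\frac{x^2}{256\bar\rho}\Big)\lesssim\bar\rho\,\xi .
$$

The second bracket is at most $C_2\sqrt\eta$. With $y=\alpha t$, we have $w\ge\frac1{32}\min\{y,y^2/\rho\}$ because $\alpha\le1$. So this bracket is also at most
$$
\sup_{y\ge0}\Big(C_2\sqrt{\eta y}-\frac1{256}\min\{y,y^2/\rho\}\Big)\lesssim\eta+\rho^{1/3}\eta^{2/3}.
$$

Since $\xi\le\min\{\sqrt\xi,\bar\rho\xi\}$, under either alternative we obtain
$$
\operatorname{ex}(h)\lesssim\min\{\sqrt\xi,\bar\rho\xi\}+\Phi(\eta)+\eta .
$$
If $\rho\ge1$, the first term equals $\Psi(L/m)$. If $\rho<1$, it is at most $L/m\le\eta$.

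When $\alpha$ is known, (4) holds with $\hat\alpha=\alpha$ and $\xi=0$. The same argument then applies, and the first term vanishes. ∎

### C.4 Proof of Corollary 7

*Lower bounds.* A class of at most $2^d$ concepts has VC dimension at most $d$, so it suffices to treat finite classes. Theorem 1 gives the bound for a known prior, and it applies to an unknown prior as well.

If $\rho\ge M_0$, apply Theorem 2 to a class of two nested concepts that split a largest separated set in half. The harder of the two classes gives the bound for an unknown prior. If $\rho<M_0$, then $\Psi(1/m)\le\rho^2/m\lesssim\Phi(d/m)$, so Theorem 1 suffices. The remaining lower bounds are Theorem 3.

*Upper bounds.* If $b<3$, all the stated rates are of constant order. Otherwise we run Algorithm 1 with $\lfloor b/3\rfloor$ in place of $b$, which changes the rates by constant factors.

Take $\delta=1/10$. Then $\eta\lesssim d/m$ for a class of at most $2^d$ concepts. For a class of VC dimension at most $d$, Sauer's lemma gives $\eta\lesssim d\ln(e+m/d)/m$.

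By the margin, Lemma 4(1) and Markov's inequality, the classifier $(S^P)^\gamma$ has error at most $\min\{1,10\rho\}$ with probability at least $9/10$. The learner uses either this classifier or Algorithm 1, whichever has the smaller guarantee.

It remains to absorb the additive $\eta$ in Theorem 6. If $\eta\le\min\{1,\rho\}$, then $\eta\le\Phi(\eta)$. Otherwise $\Phi(\eta)\ge\min\{1,\rho\}$, and the guarantee for $(S^P)^\gamma$ already gives the claimed rate.

Finally, let $\rho\ge M_0$. Lemma 5 gives the rate for estimating $\alpha$. The proper learner that returns $c_1$ satisfies, by Lemmas 5 and 9(2), with probability at least $9/10$,
$$
\operatorname{ex}(c_1)\le2\sup_{c\in\mathcal C}|\hat\sigma(c)-\sigma(c)|\lesssim|\hat\alpha-\alpha|+\sqrt{d/m}\lesssim\sqrt{(\rho+d)/m}. \qquad ∎
$$
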